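\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cx}{\prec_{cx}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Post-Training Quantization for Every Convex Error Criterion:\\ A Sharp Volume Bound in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

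\begin{abstract}
The OPTQ (GPTQ) algorithm is designed for squared error. With suitable channel scales it is within $0.255$ bit per weight of the best possible quantizer at high rate. Many requirements on a quantized layer, such as entry-wise accuracy or preserved rankings of logits, are convex but not quadratic, and the known guarantees for them lose factors that grow with the dimension. This paper shows that the Euclidean constant is attainable for every convex requirement. Let $K\subset\R^N$ be a convex body of acceptable errors with polynomially bounded aspect ratio. We construct a scalar grid, behind a rotation that costs $N\operatorname{polylog}N$ operations, whose steps have geometric mean at least $(\sqrt{6/(\pi e)}-\eps)\vol(K)^{1/N}$. We give a polynomial-time algorithm that rounds any weight vector to this grid with error in $K$, with high probability. The constant is optimal. For entry-wise error, this replaces the factor $\sqrt{\log N}$ in the bound for stochastic OPTQ by $0.6$, and the largest Gram--Schmidt norm by the geometric mean. With entropy coding, for every norm, the scheme is within $0.755$ bit per weight of the optimum at all rates and within $0.255$ bit at high rate. The same algorithm gives every convex body a lattice covering of density $e^{\eps N}$ that can be constructed and decoded in polynomial time.
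\end{abstract}

\section{Introduction}
Post-training quantization (PTQ) reduces the cost of a trained network by moving its weights onto a grid. The standard method is OPTQ \cite{gptq}. It rounds a weight vector $w\in\R^N$ one coordinate at a time and corrects the remaining coordinates by least squares, so that the output $q$ makes $\|X(w-q)\|_2$ small on a calibration matrix $X\in\R^{m\times N}$.

Zhang, Zhang, Colbert and Saab \cite{zzcs} point out that squared error is often the wrong target. Quantizing the next layer's activations, or keeping the order of the largest logits, requires control of every entry of $X(w-q)$. They prove that the error of stochastic OPTQ with step $\delta$ is dominated by a Gaussian in the convex order, and deduce that with high probability
\begin{equation}\label{eq:old}
\|X(w-q)\|_\infty\le \delta\sqrt{2\pi p\log N}\cdot\max_j\|P_{\widehat X_{\ge j+1}^\perp}\widehat X_j\|_2,
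\qquad \widehat X=\begin{pmatrix}X\\ \sqrt\lambda I\end{pmatrix}.
\end{equation}
Here $\lambda$ is the dampening parameter, $p$ controls the failure probability, and the norms on the right are the Gram--Schmidt norms of the columns of $\widehat X$.

Each of these requirements says that $w-q$ must lie in a convex set $K$. How coarse can the grid be if we must find such a $q$ efficiently? Counting shows that the mean step cannot exceed $(1+o(1))\vol(K)^{1/N}$. For ellipsoids, OPTQ with one step per channel attains $\sqrt{6/(\pi e)}=0.838\ldots$ times this limit \cite{op,watersic}. Gaussian domination cannot come within any constant of it for general $K$, since a Gaussian with the entropy of a cube exceeds that cube by a factor $\sqrt{\log N}$. We show that the error can instead be dominated by the uniform distribution on $K$ itself, with no loss relative to the ellipsoid.

\subsection{Contributions}
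\paragraph{A sharp bound for every convex criterion}
We introduce Particle OPTQ, which replaces the least-squares update by an average over coupled random points of $K$.
\begin{itemize}
\item In polynomial time it rounds, with error in $K$, to a scalar grid of mean step at least $(\sqrt{6/(\pi e)}-\eps)\vol(K)^{1/N}$ (Theorem~\ref{thm:scalar}). The body need not be symmetric or smooth. The rotation in front of the grid mixes only $\operatorname{polylog}N$ channels at a time.
\item No algorithm improves the constant for the ball. For any body, no other rule for feeding errors back between groups of coordinates improves it. Without a rotation the theorem is false (Proposition~\ref{prop:sharp}).
\item For entry-wise error, the logarithm in \eqref{eq:old} disappears and the maximum becomes a geometric mean (Corollary~\ref{cor:linf}).
\end{itemize}

\paragraph{Bit rates and lattice coverings}
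\begin{itemize}
\item The classical gaps of $0.255$ and $0.755$ bit between scalar and optimal vector quantization hold for every norm, with a polynomial-time encoder (Theorem~\ref{thm:rate}).
\item Every convex body has a lattice covering of density $e^{\eps N}$ that can be constructed in polynomial time and decoded in polynomial time at every point (Theorem~\ref{thm:cover}).
\end{itemize}
These are asymptotic results. The running time is a polynomial of high degree, and we have not optimized any exponent.

\subsection{Preliminaries and Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, $P_E$ for the orthogonal projection onto $E$, and $y_{\le t}$, $y_G$ for subvectors. Differential entropy is $h$, logarithms are natural unless marked, and $g$ is a standard Gaussian vector. We write $Y\cx Y'$ if $\E\varphi(Y)\le\E\varphi(Y')$ for all convex $\varphi$. Appendix~\ref{app:cx} collects the facts we use about this order.

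A convex body $K\subset\R^N$ is \emph{$A$-regular} if it is given by a membership oracle, a point $a$ and a radius $r$ with
\[
a+rB\subseteq K\subseteq a+N^ArB .
\]
After translating $w$ and rescaling we take $a=0$ and $r=1$, and we set $R=N^A$.

The parameters $\eps\in(0,\frac1{10})$ and $A\ge1$, and the lattice $L$ below, are fixed while $N\to\infty$. Constants $c,C$ may depend on them, but not on $K$ or $w$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $N^{-\omega(1)}$. Polynomially many such events hold simultaneously w.o.p.

\subsection{Quantization preliminaries}
A \emph{dithered grid} is a set $u+\Lambda$, where $\Lambda$ is a lattice and $u$ is uniform modulo $\Lambda$. Its \emph{mean step} is $\bar\delta=(\det\Lambda)^{1/N}$. The grid is \emph{scalar} if
\[
\Lambda=O'\diag(\delta_1,\dots,\delta_N)\Z^N
\]
with $O'$ orthogonal. A quantized weight vector is then a vector of integers, read with one scale and one offset per rotated channel. This format combines the rotations of \cite{quip} with the channel steps of \cite{op,watersic}. For every $w$,
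\begin{equation}\label{eq:volume}
\P\bigl(\exists\, q\in u+\Lambda:\ w-q\in K\bigr)\le \vol(K)/\det\Lambda ,
\end{equation}
because the right side is the expected number of such $q$.

We will round $k$ coordinates at a time, using a lattice $L\subset\R^k$ of determinant one. The choice $L=\Z^k$ gives scalar grids.

\begin{definition}\label{def:good}
Let $U$ be uniform on the Voronoi cell of $L$, and let $\Theta$ be an independent Haar matrix in $O(k)$. The lattice $L$ is \emph{$\kappa$-good} if $\Theta U\cx\kappa g$.
\end{definition}

\section{Background and Related Work}
\subsection{Existing Guarantees}
OPTQ is Babai's nearest plane algorithm \cite{birnick,chen}. Ordentlich and Polyanskiy \cite{op} and Lifar et al.\ \cite{watersic} choose its steps inversely proportional to the Gram--Schmidt norms, and obtain a high-rate gap of $\frac12\log_2(\pi e/6)<0.255$ bit for weighted squared error. Together with \cite{zzcs}, this is the closest earlier work. The constant $0.255$ goes back to Gish and Pierce \cite{gp}, and the all-rates constant $0.755$ for squared error to Ziv \cite{ziv}.

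For entry-wise error, the proof of the Koml\'os conjecture \cite{gfl} and its algorithmic versions (see \cite{as}) give dimension-free bounds on the original grid. These bounds involve the largest column norm of $X$, which can be far larger than its Gram--Schmidt norms. Ercan \cite{ercan} proves convex-order versions and finds the optimal Gaussian comparison for nearest plane rounding.

For general bodies, thin lattice coverings have been known to exist since Rogers \cite{rogers}; see \cite{orw,ll,openai} for successive improvements down to density $O(N\log N)$. These results give no efficient decoder. Neither do the quantizers of Ling and Li \cite{lingli}, whose error is uniform on a prescribed set. Dadush \cite{dadush} constructs covering lattices of density $3^N$ for symmetric bodies and $7^N$ in general. His construction and decoder are deterministic and use polynomial space, but take time $2^{O(N)}$.

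Our proof borrows several ideas. Running auxiliary processes with prescribed marginal laws alongside a rounding algorithm comes from online discrepancy \cite{lss,adenali}, and using the convex order for OPTQ comes from \cite{zzcs,als}. Lemma~\ref{lem:dominate} is a one-sided form of the principle that random projections look Gaussian \cite{df}. We also use concentration of information \cite{bm} and the hole-filling argument of \cite{rogers}.

\subsection{From OPTQ to Particle OPTQ}\label{sec:alg}
Suppose $K=\{y:\|\widehat Xy\|\le\rho\}$ and the first $t$ coordinates of the error are fixed. The least-squares update of OPTQ aims the remaining error at the centroid of the corresponding slice of $K$. The same rule makes sense for any convex body. However, rounding errors may then lead it to slices too thin to absorb the next error.

We therefore keep many random points of $K$, called particles. Each particle remains exactly uniform on $K$, so it sees only typical slices. The particles are coupled so that their average follows the rounding errors, and convexity keeps that average in $K$.

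\paragraph{Blocks and groups}
Fix a $\kappa$-good lattice $L\subset\R^k$, and put
\begin{gather*}
\ell=\lceil\log N\rceil,\quad n=k\ell^{12},\quad b=k\ell^{10},\quad J=\lceil N^{3/4}\rceil,\quad N_1=\lfloor N/n\rfloor,\\
S=\lceil N^{2A+5}\rceil,\quad M=\lceil N^{3A+4}\rceil,\quad \delta_0=N^{-A-3}.
\end{gather*}
Let $O=\Pi\diag(O_1,\dots,O_{N_1},I)$, where $\Pi$ is a uniform permutation matrix and the $O_j$ are independent Haar matrices in $O(n)$. Coordinates refer to the columns of $O$, and \emph{block} $j$ consists of the $n$ columns that come from $O_j$.

A \emph{group} $G=(j,s)$ consists of columns $s+1,\dots,s+k$ of block $j$, where $j\le N_1-J+1$ and $s\in\{0,k,\dots,n-b\}$. It is preceded by $t_G=(j-1)n+s$ columns. The $O(N/\ell^2)$ coordinates in no group are called \emph{passive}.

\paragraph{Clouds and capacity}
For $\xi\in\R^k$, let $\mathcal Q_{stoc}(\xi)$ round the coordinates independently and without bias to adjacent multiples of $\eps\kappa$. Let $p$ be the law of $z=\mathcal Q_{stoc}(\Theta U)$. It has mean zero, and its support is finite and independent of $N$. By Lemma~\ref{lem:cx},
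\begin{equation}\label{eq:z}
z\cx\kappa\sqrt{1+\pi\eps^2/2}\;g\cx(1+\eps)\kappa g .
\end{equation}

A \emph{$G$-cloud} at $Y\in K$ consists of $S$ independent uniform points of the slice $\{y\in K:y_{\le t_G}=Y_{\le t_G}\}$. Let $y_1,\dots,y_S\in\R^k$ be their $G$-coordinates, with mean $\mu$. The \emph{capacity} of the cloud is the largest $\delta\ge0$ for which there are numbers $\pi(z,a)\ge0$ with
\begin{equation}\label{eq:lp}
\sum_z\pi(z,a)=\frac1S,\qquad \sum_{a}\pi(z,a)=p(z),\qquad \sum_a\pi(z,a)(y_a-\mu)=\delta\,p(z)\,z
\end{equation}
for all $a\le S$ and all $z$ in the support of $p$. This is a linear program. The product coupling solves it for $\delta=0$, so by convexity every $\delta$ up to the capacity is feasible. Taking any $z\neq0$ in the last equation shows that the capacity is at most $CR$.

\begin{algorithm}[ht]
\caption{Choose a grid for $K$}\label{alg:grid}
\begin{algorithmic}[1]
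\STATE Draw $O$.
\FOR{every group $G$}
\STATE Draw $M^2$ independent uniform points of $K$ (\emph{pilots}) and a $G$-cloud at each.
\STATE Let $\delta_G$ be the smallest of their capacities, or $\delta_0$ if that is larger.
\STATE Draw a Haar matrix $\Theta_G\in O(k)$.
\ENDFOR
\STATE Let $\Lambda=\bigoplus_G\delta_G\Theta_GL\ \oplus\ \delta_0\Z^{\rm passive}$, and draw $u$ uniformly modulo $\Lambda$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Particle OPTQ: quantize $w$ to $q\in u+\Lambda$}\label{alg:round}
\begin{algorithmic}[1]
\STATE Draw independent uniform points $Y^1,\dots,Y^M$ of $K$.
\FOR{every group $G$, in order}
\STATE Draw a $G$-cloud at each $Y^i$, with mean $\mu^i$, and let $\bar\mu=\frac1M\sum_i\mu^i$.
\STATE Let $q_G$ be the point of $u_G+\delta_G\Theta_GL$ nearest to $w_G-\bar\mu$.
\STATE Let $\xi_G=(w_G-\bar\mu-q_G)/\delta_G$.
\FOR{$i=1,\dots,M$, independently}
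\STATE If cloud $i$ has capacity at least $\delta_G$, solve \eqref{eq:lp} with $\delta=\delta_G$. Otherwise set $\pi(z,a)=p(z)/S$.
\STATE Draw $z=\mathcal Q_{stoc}(\xi_G)$. Replace $Y^i$ by point $a$ of its cloud with probability $\pi(z,a)/p(z)$.
\ENDFOR
\ENDFOR
\STATE Let $\bar Y=\frac1M\sum_iY^i$. For passive $t$, let $q_t$ be the point of $u_t+\delta_0\Z$ nearest to $w_t-\bar Y_t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:grid} does not see $w$, so one grid serves all neurons of a layer.

\section{Error Analysis of Particle OPTQ}
\subsection{Error Dynamics and Bounds}
The first proposition says that typical slices have the capacity that the volume of $K$ predicts. It is the geometric part of the argument and is proved in Appendix~\ref{app:cap}.

\begin{proposition}[Capacity of typical slices]\label{prop:cap}
There are numbers $\eta_G\ge-\log(2N)$, depending only on $K$ and $O$, such that
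\begin{equation}\label{eq:sum}
\sum_Gk\,\eta_G\ge\log\vol(K)-o(N),
\end{equation}
and such that the following holds. If $Y$ is uniform on $K$ and independent of $O$, then w.o.p.\ a $G$-cloud at $Y$ has capacity at least
\[
\frac{(1-5\eps)\,e^{\eta_G}}{\kappa\sqrt{2\pi e}} .
\]
\end{proposition}

The second shows that the particles follow the rounding error. It takes the place of the Gaussian domination lemma of \cite{zzcs}.

\begin{proposition}[Convex order dominance of the error]\label{prop:dyn}
Let $Y$ be uniform on $K$. For every $w$ and all large $N$, Algorithm~\ref{alg:round} satisfies
\[
\bar Y\in K,\qquad \bar Y\cx Y,\qquad \E\|w-q-\bar Y\|^2\le N^{-A-2}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal D$ consist of $O$ and the pilot clouds; it determines the steps. We claim that, given $\mathcal D$, each particle is uniform on $K$ at all times.

This holds initially. The pair $(\Theta_G,u_G)$ is not used before group $G$. Given $\mathcal D$, all earlier steps and the current clouds, the uniform dither therefore makes $\xi_G$ distributed as $\Theta U$. So the vector $z$ drawn for particle $i$ has law $p$, and by the first equation in \eqref{eq:lp} the chosen index $a$ is uniform given the cloud. Thus the new $Y^i$ is uniform on the slice through the old $Y^i$, and hence uniform on $K$. The claim follows by induction. Convexity gives $\bar Y\in K$, and Jensen's inequality gives $\bar Y\cx Y$.

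By the claim, given $O$, the $G$-cloud of any one particle is independent of the $M^2$ pilot clouds and has the same law. Its capacity is strictly below all of theirs with probability at most $M^{-2}$. By Proposition~\ref{prop:cap} it exceeds $\delta_0$ w.o.p. So, except with probability $2/M$, all $M$ clouds have capacity at least $\delta_G$.

On that event, condition on the clouds and on $\xi_G$. The new vectors $Y^i_G$ are then independent and have norm at most $R$. By the last equation in \eqref{eq:lp} and the unbiasedness of $\mathcal Q_{stoc}$, their means are $\mu^i+\delta_G\xi_G$. Their average therefore has mean
\[
\bar\mu+\delta_G\xi_G=(w-q)_G
\]
and total variance at most $R^2/M$. Later steps do not change the $G$-coordinates of a particle. Off that event we still have $\|(w-q-\bar Y)_G\|\le CR$. Each passive coordinate contributes at most $\delta_0^2$. Altogether,
\[
\E\|w-q-\bar Y\|^2\le CNR^2/M+N\delta_0^2\le N^{-A-2}.\qedhere
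\]
\end{proof}

\begin{theorem}[General bound]\label{thm:general}
Let $L$ be $\kappa$-good, let $K$ be $A$-regular, and let $N$ be large. Run Algorithms~\ref{alg:grid} and~\ref{alg:round} on $(1+1/N)^{-1}K$. They can be implemented in polynomial time, w.o.p.
\[
\bar\delta\ \ge\ \frac{1-7\eps}{\kappa\sqrt{2\pi e}}\,\vol(K)^{1/N},
\]
and for every $w\in\R^N$ we have $\P(w-q\in K)\ge1-N^{-A}$.
\end{theorem}

\begin{proof}
Write $K_1=(1+1/N)^{-1}K$ and rescale so that $B\subseteq K_1\subseteq RB$. Proposition~\ref{prop:cap} applies to all pilots at once. The passive coordinates contribute $O(N/\ell^2)\log\delta_0=o(N)$ to $\log\det\Lambda$, and $\vol(K_1)\ge\vol(K)/e$. So \eqref{eq:sum} gives the bound on $\bar\delta$.

By Proposition~\ref{prop:dyn} and Markov's inequality, with probability $1-N^{-A}$ we have $w-q\in K_1+B/N\subseteq K$.

It remains to bound the running time. A uniform point of $K_1$ lies in $(1-e^{-\ell^2})K_1$ w.o.p., and is then the center of a ball of radius $e^{-\ell^2}$ inside $K_1$. So every slice that we sample comes with a known inner ball. It can be sampled to total variation error $2^{-N}$ in polynomial time, by ellipsoidal rounding \cite{gls} followed by hit-and-run \cite{lv}. The linear programs have polynomial size and need only be solved to accuracy $2^{-N}$. Nearest points of $L$ are found in the fixed dimension $k$. Coupling with the exact algorithm shows that these approximations change the probabilities and expectations above by $N^{-\omega(1)}$, which the slack in Proposition~\ref{prop:dyn} absorbs.
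\end{proof}

The next lemma, proved in Appendix~\ref{app:cx}, supplies the two lattices we need.

\begin{lemma}\label{lem:good}
For every $\eps>0$ and all large $k$, the lattice $\Z^k$ is $(1+\eps)/\sqrt{12}$-good, and some lattice in $\R^k$ is $(1+\eps)/\sqrt{2\pi e}$-good.
\end{lemma}

\begin{theorem}[Scalar quantization for every convex body]\label{thm:scalar}
Fix $\eps>0$ and $A\ge1$. For large $N$ and every $A$-regular convex body $K\subset\R^N$, a randomized polynomial-time algorithm constructs a dithered scalar grid with the following properties.
\begin{enumerate}
\item Its rotation $O'$ is a permutation matrix times a block diagonal matrix with blocks of size $O(\log^{12}N)$. The law of $O'$ does not depend on $K$.
\item W.o.p.,
\[
(\delta_1\cdots\delta_N)^{1/N}\ \ge\ \Bigl(\sqrt{\tfrac{6}{\pi e}}-\eps\Bigr)\vol(K)^{1/N}.
\]
\item For every $w\in\R^N$, Particle OPTQ finds in polynomial time a grid point $q$ with $w-q\in K$, with probability at least $1-N^{-A}$ over the grid and the algorithm.
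\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:general} with $L=\Z^k$ and a smaller $\eps$. Absorb the matrices $\Theta_G$ into the blocks of $O$, and note that $\sqrt{12/(2\pi e)}=\sqrt{6/(\pi e)}$.
\end{proof}

\subsection{Insights and Practical Implications}
We first return to the criterion in \eqref{eq:old}.

\begin{corollary}[Dimension-free entry-wise error]\label{cor:linf}
Let $H=X^\top X+\lambda I$ and $W\in\R^{N\times N'}$. Suppose that $m$, $N'$ and the condition number of $H$ are polynomially bounded in $N$. For every $\tau>0$ we can compute in polynomial time one scalar grid, and a matrix $Q$ with columns on that grid, such that with probability $1-o(1)$
\[
\max_{i,j}|(XW-XQ)_{ij}|\le\tau,\qquad \sqrt\lambda\,\max_{i,j}|(W-Q)_{ij}|\le\tau,
\]
and
\[
\tau\ \le\ 0.6\,\bar\delta\,\Bigl(\prod_{j=1}^N\|P_{\widehat X_{\ge j+1}^\perp}\widehat X_j\|_2\Bigr)^{1/N}.
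\]
\end{corollary}

\begin{proof}
The body $K=\{y:\|\widehat Xy\|_\infty\le\tau\}$ contains the ball of radius $\tau/\sigma_{\max}(\widehat X)$ and lies in the ball of radius $\tau\sqrt{m+N}/\sigma_{\min}(\widehat X)$. So it is $A$-regular for a constant $A$, which we choose so large that $N'N^{-A}\to0$.

Vaaler's theorem \cite{vaaler} says that every $N$-dimensional central section of $[-\tau,\tau]^{m+N}$ has volume at least $(2\tau)^N$. Hence $\vol(K)\ge(2\tau)^N/\sqrt{\det H}$, and $\sqrt{\det H}$ is the product of the Gram--Schmidt norms. Apply Theorem~\ref{thm:scalar} to each column, and use $\frac12\sqrt{\pi e/6}=0.5965\ldots$.
\end{proof}

\begin{remark}[Comparison with stochastic OPTQ]
The usual choice $\lambda=0.01\|X\|_F^2/N$ gives condition number at most $100N+1$, so the conditioning hypothesis then holds for every $X\ne0$. When $X$ is square and invertible and $\lambda=0$, \eqref{eq:volume} shows that no dithered lattice quantizer can replace $0.6$ by a constant below $0.5$. The gain over \eqref{eq:old} does use a different grid: \eqref{eq:old} concerns $\delta\Z^N$ in the original basis.
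\end{remark}

\begin{remark}[Rankings and losses]
Tolerances may vary between tokens. Suppose the relevant logits of token $x_i$ are separated by a gap $\gamma_i$, and let $K$ be the intersection of a ball with the slabs $|\langle x_i,y\rangle|\le\gamma_i/3$. If $K$ is regular, the corresponding rankings are preserved on all calibration tokens. Likewise, $K$ may be a sublevel set of $y\mapsto\mathcal L(w-y)$ for a convex loss $\mathcal L$, such as the cross-entropy of a linear classifier.
\end{remark}

The constant cannot be improved, in the following senses. The proof is in Appendix~\ref{app:lower}.

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix the steps of a dithered scalar grid, and suppose that $\P(w-q\in K)\ge\frac12$.
\begin{enumerate}
\item If $K$ is a Euclidean ball centered at $0$, then $\bar\delta\le(\sqrt{6/(\pi e)}+o(1))\vol(K)^{1/N}$ for every rotation and every algorithm.
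\item If $K$ is an $\ell_1$ ball centered at $0$ and $O'=I$, then $\bar\delta\le(2/e+o(1))\vol(K)^{1/N}$ for every algorithm. Here $2/e=0.735\ldots$.
\item Let $K$ be arbitrary and $L=\Z^k$. In Algorithm~\ref{alg:round}, replace $\bar\mu$ by any vector computed without the current and later pairs $(\Theta_G,u_G)$, and replace $\bar Y$ by any vector computed after the groups. Assume that neither uses the passive dithers. Then $\bar\delta\le(\sqrt{6/(\pi e)}+\eps_k+o(1))\vol(K)^{1/N}$, where $\eps_k\to0$ as $k\to\infty$.
\end{enumerate}
\end{proposition}

\section{Bit Rates and Lattice Coverings}
\subsection{Near-Optimal Rates in Every Norm}
Let $K$ be a symmetric convex body. Consider prefix codes that describe each $w\in\rho B$ by a message from which the decoder recovers a point $q$, always with $w-q\in K$. The code may depend on $K$, use shared randomness, and take unlimited time. Let $\mathcal R(K,\rho)$ be the infimum, over such codes, of the worst-case expected number of bits per coordinate.

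\begin{theorem}\label{thm:rate}
Suppose that $rB\subseteq K$, that $r\le\rho\le N^Ar$, and that $K\cap\rho B\subseteq\theta\rho B$ for a given $\theta\le1$. For large $N$, Particle OPTQ on a scalar grid, followed by entropy coding, gives a polynomial-time code that uses at most
\[
\mathcal R(K,\rho)+0.255+\tfrac12\log_2(1+\theta^2)
\]
expected bits per coordinate for every $w\in\rho B$. The decoder needs the grid but not $K$.
\end{theorem}

One may always take $\theta=1$, which gives a gap of $0.755$ bit. High rate corresponds to $\theta\to0$.

\begin{proof}
Let $K_\rho=K\cap\rho B$. We measure lengths in nats.

For a lower bound on $\mathcal R$, let $w$ be uniform on $\rho B$. Given the message and the shared randomness, $w$ lies in $\rho B\cap(q+K)$. By symmetry and the Brunn--Minkowski inequality, this set has volume at most $\vol(K_\rho)$. The expected length is at least the mutual information between $w$ and the message given the shared randomness, and so is at least
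\begin{equation}\label{eq:lower}
\log\vol(\rho B)-\log\vol(K_\rho)=\frac N2\log\frac{2\pi e\rho^2}{N}-\log\vol(K_\rho)-o(N).
\end{equation}

For the upper bound, apply Theorem~\ref{thm:scalar} to $K_\rho$ and put $v=(1+\theta^2)\rho^2/N$. By Proposition~\ref{prop:dyn} and symmetry, $\E\bar Y=0$ and $\|\bar Y\|\le\theta\rho$. Hence $\E\|w-\bar Y\|^2\le Nv$, and $\E\|q\|^2\le(1+o(1))Nv$.

In the basis $O'$, encode $q_t\in u_t+\delta_t\Z$ by arithmetic coding with probabilities $e^{-q_t^2/2v}/Z_t$. Averaging over the dither gives $\E[Z_t\mid\delta_t]=\sqrt{2\pi v}/\delta_t$. By Jensen's inequality the expected length is at most
\[
\frac{\E\|q\|^2}{2v}+\sum_t\E\log Z_t+O(1)\le\frac N2\log(2\pi ev)-\E\log\det\Lambda+o(N).
\]
Since every step is at least $\delta_0$, Theorem~\ref{thm:scalar} also gives
\[
\E\log\det\Lambda\ge\log\vol(K_\rho)+N\log\bigl(\sqrt{6/(\pi e)}-\eps\bigr)-o(N).
\]

If $w-q\notin K$, the encoder instead sends a flag and the coordinate-wise rounding of $w$ with step $r/\sqrt N$. This costs $O(N\log N)$ and happens with probability at most $1/N$. Subtracting \eqref{eq:lower} leaves $\frac12\log_2(1+\theta^2)+\frac12\log_2(\pi e/6)+O(\eps)$ bits per coordinate. Finally, $\frac12\log_2(\pi e/6)=0.2546\ldots$, so a small $\eps$ suffices.
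\end{proof}

\subsection{Thin Coverings with Efficient Decoders}
With the second lattice of Lemma~\ref{lem:good}, the gap to \eqref{eq:volume} vanishes. We can then also remove the dither and handle all targets with a single lattice.

\begin{theorem}\label{thm:cover}
Fix $\eps>0$. Let $K\subset\R^N$ be any convex body, given by a membership oracle and concentric inner and outer balls of radii $r_1$ and $r_2$. A randomized algorithm with running time polynomial in $N$ and $\log(r_2/r_1)$ outputs a lattice $\Lambda'$ and a randomized decoder such that, with probability $1-o(1)$,
\[
K+\Lambda'=\R^N,\qquad \vol(K)/\det\Lambda'\le e^{\eps N},
\]
and for \emph{every} $w$ the decoder finds $q\in\Lambda'$ with $w-q\in K$ in expected polynomial time.
\end{theorem}

\begin{proof}
The statement is affine invariant, so by ellipsoidal rounding \cite{gls} we may assume $B\subseteq K\subseteq N^2B$. Apply Theorem~\ref{thm:general} to $K_0=(1-1/N)K$ with $A=2$, the second lattice of Lemma~\ref{lem:good}, and a smaller $\eps$. W.o.p.\ $\vol(K)/\det\Lambda\le e^{\eps N/2}$.

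Fix $O$, the steps and the $\Theta_G$. Algorithm~\ref{alg:round} then tries to write $y=w-u$ as a point of $\Lambda$ plus a point of $K_0$, and its success probability depends only on $y$ modulo $\Lambda$. Call $y$ \emph{bad} if that probability is below $\frac12$. The bad points occupy an expected fraction at most $2N^{-2}$ of $\R^N/\Lambda$.

Let $\mathbb T=N^{-5}\Lambda/\Lambda$, a group of order $N^{5N}$. Choose $y_0$ uniformly in $\R^N/\Lambda$, and $v_1,\dots,v_{i_*}$ uniformly in $\mathbb T$, where $i_*=\lceil2\log_2N\rceil$. Let $\Omega_0$ be the set of bad points of $y_0+\mathbb T$, and let
\[
\Omega_i=\Omega_{i-1}\cap(\Omega_{i-1}+v_i),\qquad \omega_i=|\Omega_i|/|\mathbb T|.
\]
Then $\E\omega_0\le2N^{-2}$ and $\E[\omega_i\mid\Omega_{i-1}]=\omega_{i-1}^2$. By Markov's inequality, with probability $1-O(i_*/\sqrt N)$ we have $\sqrt N\omega_0\le\frac12$ and $\sqrt N\omega_i\le(\sqrt N\omega_{i-1})^2$ for all $i$. In that case $\omega_{i_*}\le2^{-N^2}<1/|\mathbb T|$, so $\Omega_{i_*}$ is empty. Thus for every $y\in y_0+\mathbb T$ there is a subset sum $v$ of the $v_i$ such that $y-v$ is not bad.

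Let $\Lambda'$ be generated by $\Lambda$ and the $v_i$. The index of $\Lambda$ in $\Lambda'$ is at most $N^{5i_*}=e^{o(N)}$, which gives the density bound.

To decode $w$, find the nearest point $y$ of $y_0+N^{-5}\Lambda$, group by group. All steps are $O(N^2)$, so $\|w-y\|\le1/N$. Run Algorithm~\ref{alg:round} on the at most $2N^2$ points $y-v$, test the outputs with the oracle, and repeat until one succeeds. Each round succeeds with probability at least $\frac12$. The result is a point $q\in\Lambda'$ with $w-q\in K_0+B/N\subseteq K$.
\end{proof}

\section{Conclusions and Future Works}
After a rotation of near-linear cost, every polynomially conditioned convex error criterion can be met in polynomial time on a scalar grid as coarse as the one for a Euclidean ball of the same volume. The guarantees known for OPTQ under squared error thus extend, with the same constants, to entry-wise error, ranking constraints and general convex losses.

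Three questions remain open here. The first is to find a fast implementation for concrete bodies such as the one in Corollary~\ref{cor:linf}. The second is to determine the smallest block size that suffices; Proposition~\ref{prop:sharp} only rules out blocks of size one. The third is to find the best constant attainable in polynomial time on an unrotated grid.

\appendix
\section{Proof of Proposition~\ref{prop:cap}}\label{app:cap}
The proof uses the four lemmas of Appendix~\ref{app:aux}. Recall that marginals and conditionals of log-concave densities are log-concave.

For a subspace $E$, write $h(E)=h(P_EY)$, with $h(\{0\})=0$. Let $E_{j,s}$ be the span of the first $s$ columns of block $j$, and let $F_j$ be the span of blocks $1,\dots,j-1$. Define
\[
W_{j,s}=\bigoplus_{i=j}^{j+J-1}E_{i,s},\qquad D_j(s)=h(F_j\oplus W_{j,s}),\qquad \eta_{(j,s)}=\frac{D_j(s+b)-D_j(s)}{Jb}.
\]
By Lemma~\ref{lem:incr}, adding one dimension to $E$ changes $h(E)$ by an amount in $[-\log(2N),\log(2R)]$. So $\eta_G$ lies in this interval.

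\paragraph{Step 1: the sum}
In the sum $\sum_s\frac kb(D_j(s+b)-D_j(s))$ over the groups of block $j$, each increment $D_j(s)-D_j(s-1)$ has a weight in $[0,1]$. All but at most $2b$ of them have weight one, and each has size $O(J\ell)$. Therefore
\[
\sum_sk\,\eta_{(j,s)}\ge\frac{h(F_{j+J})-h(F_j)}{J}-O(b\ell).
\]
Now sum over $j$ and argue in the same way with the increments $h(F_{j+1})-h(F_j)=O(n\ell)$. Since $h(\R^N)=\log\vol(K)$, we get
\[
\sum_Gk\,\eta_G\ge\log\vol(K)-O(Jn\ell)-O(Nb\ell/n).
\]
This is \eqref{eq:sum}.

\paragraph{Step 2: from $J$ blocks to one}
Fix $G=(j,s)$ and write $\eta=\eta_G$. Condition on the first $j-1$ blocks of $O$ and on $P_{F_j}Y$. Then $Y$ is uniform on a slice $K'$. Let $h'(E)$ be the entropy of its projection onto $E\subseteq F_j^\perp$. W.o.p.\ $Y\in(1-e^{-\ell^2})K$, so that $K'$ contains a ball of radius $e^{-\ell^2}$. Assume that $K'$ contains such a ball. By Lemma~\ref{lem:incr}, adding one dimension changes $h'$ by $O(\ell^2)$.

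For $s'\le n$, the subspaces $E_{i,s'}$ with $i\ge j$ all have the same conditional law. It is the law of the image of a fixed subspace under a product of $2n$ independent random matrices, each a reflection or the identity. Indeed, $n$ transpositions choose the coordinates of a block, as in the Fisher--Yates shuffle, and $n$ Householder reflections generate a Haar matrix in $O(n)$.

Changing one factor changes the product by a matrix of rank at most two. The two images then share a subspace of dimension at least $s'-2$, so $h'$ changes by $O(\ell^2)$. By McDiarmid's inequality, $h'(E_{i,s'})$ is within $\ell^9$ of its mean except with probability
\[
2\exp\bigl(-c\ell^{18}/(n\ell^4)\bigr)\le 2e^{-c\ell^2}.
\]
This mean does not depend on $i$.

Entropy is subadditive, and conditioning reduces it. Hence w.o.p.
\begin{align*}
h'(W_{j,s+b})-h'(W_{j,s})&\le\sum_{i=j}^{j+J-1}\bigl(h'(E_{i,s+b})-h'(E_{i,s})\bigr)\\
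&\le J\bigl(h'(E_{j,s+b})-h'(E_{j,s})+4\ell^9\bigr).
\end{align*}
On the other hand, for fixed $O$, Lemma~\ref{lem:conc} shows that w.o.p.\ $h'(W_{j,s'})$ is within $\ell^2\sqrt N$ of $D_j(s')-D_j(0)$, for $s'\in\{s,s+b\}$. Since $\ell^2\sqrt N=o(J)$, w.o.p.
\[
h'(E_{j,s+b})-h'(E_{j,s})\ge b\eta-5\ell^9 .
\]

\paragraph{Step 3: conditioning inside the block}
Let $h_*$ be the entropy of coordinates $t_G+1,\dots,t_G+b$ of $Y$, given the realized value of $Y_{\le t_G}$. Fix $O$ and $K'$, and apply Lemma~\ref{lem:conc} to the projection of $Y$ onto $E_{j,s+b}$, which has dimension at most $n$. Since $\ell^2\sqrt n=O(\ell^8)$, w.o.p.
\begin{equation}\label{eq:hstar}
h_*\ge b\eta-6\ell^9 .
\end{equation}

\paragraph{Step 4: from entropy to capacity}
Condition on the first $t_G$ columns of $O$, on the span of block $j$, and on $Y_{\le t_G}$. Let $V$ be the span of the remaining $d=n-s$ columns of block $j$. Let $Z$ have the conditional law of $P_VY$, centered. The remaining columns form a Haar basis of $V$, so Lemmas~\ref{lem:spread} and~\ref{lem:dominate} apply to $Z$.

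By Lemma~\ref{lem:spread}, \eqref{eq:hstar} and $|\eta|=O(\ell)$, w.o.p.
\[
\log\bigl((1+2\eps)\sqrt{2\pi e}\,\sigma(Z)\bigr)\ge\frac{b\eta-O(\ell^9)}{b-\ell^4}=\eta-o(1).
\]
So $\sigma(Z)\ge e^\eta/((1+3\eps)\sqrt{2\pi e})\ge N^{-2}$. By Lemma~\ref{lem:dominate}, w.o.p.\ the capacity is at least
\[
\frac{1-\eps}{(1+\eps)(1+3\eps)}\cdot\frac{e^\eta}{\kappa\sqrt{2\pi e}}\ \ge\ \frac{(1-5\eps)e^\eta}{\kappa\sqrt{2\pi e}}.
\]
This completes the proof.\hfill$\square$

\section{Auxiliary Lemmas}\label{app:aux}
\begin{lemma}\label{lem:incr}
Let $Y$ be uniform on a convex body of dimension $d\le N$ that has diameter at most $2R$ and contains a ball of radius $r$. If $E\subset E'$ and $\dim E'=\dim E+1$, then
\[
\log\frac r{2N}\le h(P_{E'}Y)-h(P_EY)\le\log(2R).
\]
\end{lemma}

\begin{proof}
Let $\theta$ be a unit vector in $E'\cap E^\perp$. The difference equals $h(\langle\theta,Y\rangle\mid P_EY)$, which is at most $\log(2R)$. It is at least $h(\langle\theta,Y\rangle\mid P_{\theta^\perp}Y)$, the expected logarithm of the length of the chord through $Y$ in direction $\theta$.

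Put the center of the inner ball at the origin, and let $x$ be the gauge of $Y$. By convexity the chord has length at least $2r(1-x)$. Since $\P(x\le y)=y^d$ on $[0,1]$, we have $\E\log(1-x)=-\sum_{i\le d}1/i\ge-1-\log N$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $(Y_1,Y_2)$ have a log-concave density in dimension at most $d$, and let $\phi(y)=h(Y_2\mid Y_1=y)$. Then, with absolute constants $C,c$,
\[
\P\bigl(|\phi(Y_1)-h(Y_2\mid Y_1)|>x\sqrt d\bigr)\le Ce^{-cx}.
\]
\end{lemma}

\begin{proof}
Bobkov and Madiman \cite[Theorem 1.1]{bm} prove that if $Y$ has a log-concave density $f$ in dimension at most $d$, then $I=-\log f(Y)$ satisfies $\P(|I-\E I|\ge x\sqrt d)\le2e^{-c_1x}$, with $c_1$ absolute. Hence $\E\exp(c_1|I-\E I|/(2\sqrt d))\le3$. By Jensen's inequality the same bound holds for any conditional expectation of $I$.

Let $I_{12}$ and $I_1$ be these variables for $(Y_1,Y_2)$ and for $Y_1$. Then $\phi(Y_1)=\E[I_{12}\mid Y_1]-I_1$. Apply Markov's inequality to both terms.
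\end{proof}

In the next two lemmas, $Z$ is a centered random vector with a log-concave density on $\R^d$, where $b\le d\le n$ and $\|Z\|\le2R$. Its \emph{spread} is
\[
\sigma(Z)=\frac1{\sqrt d}\min_{\dim F=\ell^4}\E\dist(Z,F).
\]
Discarding a few directions in this way lets us avoid any assumption on the covariance of $Z$.

\begin{lemma}\label{lem:spread}
Let $W$ be a Haar subspace of dimension $b$. W.o.p.\ over $W$,
\[
h(P_WZ)\le(b-\ell^4)\log\bigl((1+2\eps)\sqrt{2\pi e}\,\sigma(Z)\bigr)+O(\ell^5).
\]
\end{lemma}

\begin{proof}
Let $F$ attain the minimum, and put $Z''=P_{F^\perp}Z$. For a fixed $x$, the standard projection bound gives
\[
\P\bigl(\|P_Wx\|>(1+\eps)\sqrt{b/d}\,\|x\|\bigr)\le e^{-cb}.
\]
By Fubini's theorem and Markov's inequality, w.o.p.\ the values of $Z''$ that violate this bound contribute at most $e^{-cb/2}\E\|Z''\|$ to $\E\|Z''\|$. In that case
\[
\E_Z\|P_WZ''\|\le\alpha:=(1+\tfrac32\eps)\sqrt b\,\sigma(Z).
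\]

Let $F'\subset W$ have dimension $\ell^4$ and contain $P_WF$. The component of $P_WZ$ in $F'$ has entropy at most $\ell^4\log(4R)=O(\ell^5)$. The other component lies in dimension $b'=b-\ell^4$ and has expected norm at most $\alpha$. Under this constraint, entropy is maximized by the density proportional to $e^{-b'\|x\|/\alpha}$. Its entropy is
\[
b'+\log\bigl(b'!\,\vol_{b'}(B)(\alpha/b')^{b'}\bigr)\le b'\log\bigl(\alpha\sqrt{2\pi e/b'}\bigr)+O(\log b').
\]
Add the two bounds and use $b/b'\to1$.
\end{proof}

\begin{lemma}\label{lem:dominate}
Suppose that $\sigma(Z)\ge N^{-2}$. Let $y_1,\dots,y_S\in\R^k$ be the coordinates of $S$ independent copies of $Z$ along one Haar orthonormal $k$-frame. W.o.p.\ their capacity is at least $(1-\eps)\sigma(Z)/((1+\eps)\kappa)$.
\end{lemma}

\begin{proof}
\emph{Removing the dominant directions.}
Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of the covariance of $Z$, and let $T_i=\sum_{j>i}\beta_j$. Then $T_0\le4R^2$ and $T_{\ell^4}\ge d\,\sigma(Z)^2\ge N^{-4}$. So some $i<\ell^4$ satisfies $\beta_{i+1}\le T_i/\ell^2$; otherwise $T_{\ell^4}\le e^{-\ell^2}T_0$.

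Write $Z=Z'+Z''$, where $Z'$ is the projection onto the span $F$ of the top $i$ eigenvectors. Put
\[
\tau=\frac{\E\|Z''\|}{\sqrt d}\ge\sigma(Z),\qquad \delta=\frac{(1-\eps)\tau}{(1+\eps)\kappa}.
\]
Borell's moment comparison \cite{borell} for log-concave vectors gives $T_i=\E\|Z''\|^2\le C(\E\|Z''\|)^2$. Thus
\begin{equation}\label{eq:flat}
\beta_{i+1}\le C\tau^2d/\ell^2 .
\end{equation}
We show that $\delta$ is feasible in \eqref{eq:lp}. Let $C_0$ be a constant with $\|\delta z\|\le C_0\tau$ on the support of $p$.

\emph{Approximate domination.}
Let $\mathcal F$ be the class of maxima of $|\operatorname{supp}p|+1$ affine functions on $\R^k$, with slopes of norm at most $2$ and intercepts in $[-C_0\tau,0]$. We claim that for each fixed $\gamma\in(0,\frac12)$, w.o.p.\ every $\varphi\in\mathcal F$ with slopes of norm at most $1$ satisfies
\begin{equation}\label{eq:approx}
\frac1S\sum_a\varphi(y_a-\mu)\ge\E\varphi(\tau g)-(5+\sqrt k)\gamma\tau .
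\end{equation}

Let $\Gamma$ be a $k\times d$ matrix of independent $\mathcal N(0,1/d)$ entries. Fix $\varphi\in\mathcal F$ and condition on $\Gamma P_F$. The function $\Psi=\E_Z\varphi(\Gamma Z)$ of $\Gamma P_{F^\perp}$ is $2\sqrt{\beta_{i+1}}$-Lipschitz in the Frobenius norm. Its conditional mean is
\[
\E_g\E_Z\,\varphi\bigl(\Gamma Z'+\|Z''\|\,g/\sqrt d\bigr)\ \ge\ \E_g\,\varphi(\tau g),
\]
by Jensen's inequality in $Z$ and $\E Z'=0$. Gaussian concentration and \eqref{eq:flat} give
\[
\P\bigl(\Psi<\E\varphi(\tau g)-\gamma\tau\bigr)\le\exp\Bigl(-\frac{\gamma^2\tau^2d}{8\beta_{i+1}}\Bigr)\le e^{-c\gamma^2\ell^2}.
\]

Let $\Xi=(\Gamma\Gamma^\top)^{-1/2}$. W.o.p.\ $\|\Xi-I\|_{\rm op}\le\gamma$, and so $\|\Gamma\|_{\rm op}\le2$. The class $\mathcal F$ has a bounded number of parameters. A parameter net of mesh $N^{-A-4}$ therefore has $N^{O(1)}$ points. Passing to the net changes each expectation or average considered here by $O(N^{-4})=o(\tau)$. By a union bound, w.o.p.
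\[
\E_Z\varphi(\Gamma Z)\ge\E\varphi(\tau g)-2\gamma\tau\qquad\text{for all }\varphi\in\mathcal F.
\]
The rows of $\Xi\Gamma$ form a Haar $k$-frame, which we take as the frame in the statement. If $\varphi\in\mathcal F$ has slopes of norm at most $1$, then $\varphi\circ\Xi\in\mathcal F$, so
\[
\E_Z\varphi(\Xi\Gamma Z)\ge\E\varphi(\tau\Xi g)-2\gamma\tau\ge\E\varphi(\tau g)-(2+\sqrt k)\gamma\tau .
\]
Finally, $S\tau^2/R^2\ge N$. By Hoeffding's inequality and the same net, w.o.p.\ $\|\mu\|\le\gamma\tau$ and $\frac1S\sum_a\varphi(y_a)\ge\E_Z\varphi(\Xi\Gamma Z)-2\gamma\tau$ for all such $\varphi$. This proves \eqref{eq:approx}.

\emph{Exact domination.}
By Lemma~\ref{lem:cx}(1), it suffices to show that every convex $\psi:\R^k\to\R$ satisfies
\begin{equation}\label{eq:exact}
\E\psi(\delta z)\le\frac1S\sum_a\psi(y_a-\mu).
\end{equation}
Both distributions are centered, so after subtracting an affine function we may assume $\psi\ge0=\psi(0)$. Let $\varphi$ be the maximum of $0$ and of one supporting affine function of $\psi$ at each point $\delta z$. Then $0\le\varphi\le\psi$, with equality at $0$ and at every $\delta z$.

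If all slopes vanish, then $\varphi=0$ and \eqref{eq:exact} is clear. Otherwise, rescale $\psi$ so that the largest slope has norm one. Each supporting function is nonpositive at $0$ and nonnegative at its point $\delta z$. So its intercept lies in $[-C_0\tau,0]$, and $\varphi\in\mathcal F$. The piece of largest slope gives
\[
\E\varphi(\tau g)\ge c_0\tau,\qquad c_0=\E(g_1-C_0)_+>0.
\]
By \eqref{eq:z}, convexity and $\varphi(0)=0$,
\[
\E\psi(\delta z)=\E\varphi(\delta z)\le\E\varphi((1-\eps)\tau g)\le(1-\eps)\E\varphi(\tau g)\le\E\varphi(\tau g)-\eps c_0\tau .
\]
Now \eqref{eq:approx} with $\gamma=\eps c_0/(5+\sqrt k)$, together with $\varphi\le\psi$, gives \eqref{eq:exact}.
\end{proof}

\section{Properties of Convex Ordering}\label{app:cx}
The first statement below is Strassen's theorem \cite{strassen}. The others are standard; see \cite{als}.

\begin{lemma}\label{lem:cx}
\begin{enumerate}
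\item For integrable random vectors, $Y\cx Y'$ if and only if they can be coupled with $\E[Y'\mid Y]=Y$.
\item A centered real random variable bounded by $a$ is dominated by $\mathcal N(0,\pi a^2/2)$.
\item Suppose that $Y\cx Y'$, that the conditional law of $\Delta$ given $Y$ is always dominated by $\Delta'$, and that $Y'$ and $\Delta'$ are independent. Then $Y+\Delta\cx Y'+\Delta'$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\theta$ be uniform on the unit sphere of $\R^k$. For convex $\varphi$, the function $x\mapsto\E\varphi(x\theta)$ is convex and even, hence nondecreasing on $[0,\infty)$. Both $\Theta U$ and $g$ are rotation invariant. So $L$ is $\kappa$-good provided that
\begin{equation}\label{eq:icx}
\E(\|U\|-x)_+\le\E(\kappa\|g\|-x)_+\qquad\text{for all }x\ge0 .
\end{equation}

Rogers \cite{rogers} gives lattice coverings of $\R^k$ by balls with density $e^{o(k)}$. At determinant one, their covering radius is $(1+o(1))\sqrt{k/(2\pi e)}$. For large $k$ and $\kappa=(1+\eps)/\sqrt{2\pi e}$ we thus have $\|U\|\le\kappa\E\|g\|$ always, and \eqref{eq:icx} follows from Jensen's inequality.

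For $\Z^k$, we must compare $\alpha=\sqrt{12/k}\,\|U\|\le\sqrt3$ with $\beta=(1+\eps)\|g\|/\sqrt k$. As $k\to\infty$, $\alpha\to1$ and $\beta\to1+\eps$ in $L^1$. For $0\le x\le1+\eps/2$ and large $k$, this gives
\[
\E(\alpha-x)_+\le(1-x)_++\eps/4\le1+\eps-x-\eps/4\le\E(\beta-x)_+ .
\]
For larger $x$ it suffices to show that $\P(\alpha>y)\le\P(\beta>y)$ on $[1+\eps/2,\sqrt3]$.

The even moments of $\sqrt{12}\,U_1$ are $3^j/(2j+1)\le(2j-1)!!$, so the chi-square Chernoff bound applies to $\alpha$:
\[
\P(\alpha>y)\le e^{-kI(y)},\qquad I(y)=\tfrac12(y^2-1)-\log y.
\]
Cram\'er's theorem gives $\P(\beta>y)\ge\exp(-kI(\max\{1,y/(1+\eps)\})-o(k))$. This is uniform on the interval, by monotonicity in $y$ and continuity of $I$. Since $I$ is strictly increasing on $[1,\infty)$, the comparison holds for large $k$.
\end{proof}

\section{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
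(1) Let $K=\rho B$. The squared distance from $w$ to the dithered grid is $\sum_t\delta_t^2U_t^2$, with $U_t$ independent and uniform on $[-\frac12,\frac12]$. It is at most $\rho^2$ with probability at least $\frac12$, which forces every $\delta_t\le4\rho$.

Put $\delta_t'=\min\{\delta_t,\rho N^{-1/4}\}$. The sum $\sum_t\delta_t'^2U_t^2$ has mean $\nu=\sum_t\delta_t'^2/12$ and variance at most $\nu\rho^2/\sqrt N$. Chebyshev's inequality gives $\nu\le(1+o(1))\rho^2$. In particular, at most $13\sqrt N$ steps were truncated. By the arithmetic--geometric mean inequality,
\[
\bar\delta\le(4N^{1/4})^{13/\sqrt N}\sqrt{12\nu/N}\le(1+o(1))\rho\sqrt{12/N}.
\]
It remains to note that $\vol(\rho B)^{1/N}=(1+o(1))\rho\sqrt{2\pi e/N}$.

(2) Let $K$ be the $\ell_1$ ball of radius $\rho$. Apply the same argument to $\sum_t\delta_t|U_t|$, truncating at $\rho/\sqrt N$. Since $\E|U_t|=\frac14$, this gives $\bar\delta\le(4+o(1))\rho/N$. Here $\vol(K)^{1/N}=(2e+o(1))\rho/N$.

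(3) Let $f$ be the density of $\Theta U$. Its value at $x$ is the fraction of the sphere of radius $\|x\|$ that lies in the cube. So $f$ is radially nonincreasing, and
\[
f(x)\le\min\{1,\ 1/\vol_k(\|x\|B)\}.
\]

Order the passive coordinates last. Given everything that precedes group $G$, the vector $\xi_G$ has density $f$. The frames and dithers already used can be regenerated from the errors already made and independent auxiliary randomness. Condition on that randomness, on $O$, and on the private randomness of the rule. Then $w-q$ has a density, whose value at the realized error is $\prod_Gf(\xi_G)/\det\Lambda$, and the $\xi_G$ are independent.

As $k\to\infty$, $\|U\|/\sqrt{k/12}\to1$ in probability, and $\vol_k(\sqrt{k/12}\,B)^{1/k}\to\sqrt{\pi e/6}$. The groups contain $N-o(N)$ coordinates. So, by the law of large numbers over the groups, there are $\eps_k\to0$ such that with probability $1-o(1)$
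\[
\prod_Gf(\xi_G)\le\bigl(\sqrt{6/(\pi e)}+\eps_k\bigr)^N.
\]
Consequently
\[
\tfrac12\le\P(w-q\in K)\le o(1)+\bigl(\sqrt{6/(\pi e)}+\eps_k\bigr)^N\,\frac{\vol(K)}{\det\Lambda},
\]
and taking $N$-th roots gives the claim.
\end{proof}

\end{document}
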